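# On the Necessity of Copying in Generative Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generative models trained on small datasets tend to reproduce their training examples. We ask how much data is needed before any algorithm can avoid this. Our targets are Gibbs distributions on $d$ bits with $p=\binom dk$ unknown Gaussian interactions of order $k$, at high temperature. Let $h$ denote the entropy of the target. For $k\ge3$, we show that below $n^\star=p/(2h)$ examples, every accurate generator outputs a string that is macroscopically correlated with a training example. For large $k$ the transition is sharp. With $(1-\eta)n^\star$ examples the output must be a near-verbatim copy. With $(1+\eta)n^\star$ examples, an explicit generator is accurate and $o(1)$-differentially private. For Ising models, we prove that near-verbatim copying is forced up to $\Omega(d)$ examples. Finally, for every order we give an exact generator that matches the lower bounds up to a logarithmic factor. No result uses a computational assumption.

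## 1 Introduction

Generative models often return near-copies of their training data, and they stop doing so once the dataset is large enough (Somepalli et al., 2023; Kadkhodaie et al., 2024). Existing explanations concern particular architectures and training procedures (Bonnaire et al., 2025; Pham et al., 2025), or limits on computation (Risteski and Vuong, 2026). Lower bounds for learning do not explain the transition, because one accurate and private sample can cost far less data than an estimate of the distribution (Raskhodnikova et al., 2021).

This leaves a statistical question open. Suppose a generator knows the parametric family of the target and has unlimited computation. Can accuracy alone force it to copy? If it can, at what sample size does the need to copy end?

We answer these questions for binary models with unknown interactions of a fixed order. These distributions have full support and entropy linear in the dimension, so many valid outputs lie far from the training set. We show that an accurate output must nevertheless have a fixed amount of excess similarity to that set. A large dataset can supply this amount in many small pieces. A small dataset cannot.

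We first treat random interactions, for which we identify the leading constant, and then allow arbitrary interactions. The results are as follows.

- For every order $k\ge3$, we give an explicit lower bound on the overlap between an accurate output and its nearest training example (Theorem 1).
- We prove that Ising models force near-verbatim copying up to a linear sample size. Both bounds rule out private sampling (Theorem 2, Corollary 1).
- We construct a private generator whose sample size matches the lower bound up to a factor $1+O(e^{-k/2})$ (Theorem 3, Corollary 2).
- We bound the copying probability of an exact generator for arbitrary interactions. This determines the threshold for every $k\ge2$ up to a logarithm (Theorem 4).

## 2 Related Work

**Necessity of Memorization.** Feldman (2020) shows that long-tailed classification requires memorizing labels. Brown et al. (2021) and Feldman et al. (2025) lower-bound the information that accurate predictors retain about their data. The closest result for generation is due to Risteski and Vuong (2026). Under cryptographic assumptions, they construct Ising models on which efficient generators must memorize or produce invalid outputs. Our bounds are unconditional and include rapidly mixing models.

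**Private Sampling.** Raskhodnikova et al. (2021) introduce private sampling with the accuracy criterion used here. Ghazi et al. (2023) and Iverson et al. (2025) treat Gaussians. For Gaussians and for product distributions with bounded biases, the sample complexity is roughly the square root of the number of parameters. *Copying Up to Coincidence* (2026) studies the price of novelty and privacy under the same criterion. Axelrod et al. (2020, 2024) study the stronger task of enlarging an entire sample.

**Associative Memories.** Networks with order-$k$ interactions store on the order of $d^{k-1}$ patterns (Newman, 1988; Krotov and Hopfield, 2016). Pham et al. (2025) relate memory capacity to the onset of generalization in diffusion models. We show that the same scale constrains every generator.

**Fingerprinting and Spin Glasses.** Our first lemma is a finite-shift form of the fingerprinting and score-attack arguments of Bun et al. (2014) and Cai et al. (2023). The target is the spin glass of Derrida (1981). We use the truncated second moment method of Talagrand (2000) and a low-order expansion in the spirit of Bovier et al. (2002). The Ising argument uses the phenomenon behind the theorem of Friedgut et al. (2002).

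## 3 Setup

We fix $k\ge2$ and $\beta>0$ and let $d\to\infty$. Constants may depend on all fixed parameters, and logarithms have base $e$. A sequence is *negligible* if it is $O(d^{-A})$ for every $A$.

For a distribution $P$, we write $P[f]$ for the mean of $f$ and $P[f;E]$ for the mean of $f\mathbf 1_E$. The law of two independent draws is $P^2$.

### 3.1 The target distribution

Let $p=\binom dk$ and $b=\beta^2d$. For $x\in\{\pm1\}^d$ and $J\in\mathbb R^p$, define
$$
\phi(x)=\Big(\prod_{i\in A}x_i\Big)_{|A|=k},\qquad L(x)=\langle J,\phi(x)\rangle,\qquad P_J(x)\propto e^{L(x)}.
$$
Unless stated otherwise, $J\sim N(0,(b/p)I_p)$. The case $k=2$ is the Sherrington–Kirkpatrick Ising model.

We compare strings through their overlap and their feature similarity,
$$
r(x,y)=\frac{\langle x,y\rangle}{d},\qquad \kappa(x,y)=\kappa_y(x)=\frac{\langle\phi(x),\phi(y)\rangle}{p}.
$$
Then $L$ is a centered Gaussian process with covariance $b\kappa$.

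### 3.2 Generators and copying

A *generator* is a Markov kernel $G$ that maps $n\le p$ independent examples $X_1,\dots,X_n\sim P_J$ to an output $Y\in\{\pm1\}^d$. It may know $d$, $k$ and $\beta$. Let $Q_J$ be the law of $Y$ given $J$. The *error* and the *copy overlap* are
$$
\alpha=\mathbb E\,\mathrm{TV}(Q_J,P_J),\qquad \rho=\max_{j\le n}|r(X_j,Y)|.
$$
If $\rho\ge1-\eta$, then $Y$ or $-Y$ differs from a training example in at most $\eta d/2$ positions. The sign must be allowed, since $P_J(x)=P_J(-x)$ for even $k$. Returning $X_1$ gives $\alpha=0$ and $\rho=1$.

A generator is $(\varepsilon,\delta)$-*differentially private* if $G(E\mid x)\le e^\varepsilon G(E\mid x')+\delta$ for all events $E$ and all datasets $x,x'$ that differ in one example.

### 3.3 Typical samples

Our temperature range is that of Talagrand (2000). Define
$$
\Lambda(r)=\tfrac{1+r}2\log(1+r)+\tfrac{1-r}2\log(1-r),\qquad
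\gamma_k=\inf_{0<r\le1}\Lambda(r)(1+r^{-k}).
$$
We always have $1/2\le\gamma_k\le2\log2$, and
$$
\gamma_k\ge2\log2-2e^{-k/2}\qquad(k\ge53).\tag{3.1}
$$
Set
$$
h=\Big(\log2-\frac{\beta^2}2\Big)d,\qquad n^\star=\frac p{2h},\qquad \tau=\frac{\log d}{d^{1/2}},\qquad\bar\tau=\frac{\log d}{d^{1/4}}.
$$
Finally, let $T=\{x:|L(x)-b|\le d^{2/3}\}$ and $V(y)=pP_J[\kappa_y^2]$.

**Proposition 1 (Typical samples).** *Let $k\ge3$ and $\beta^2<\gamma_k$. There are $c>0$, a negligible sequence $\nu$ and a sequence $\zeta\to0$ such that, with probability $1-o(1)$ over $J$:*

1. *$P_J(T^c)\le\nu$, and $P_J(x)=e^{-h+O(d^{2/3})}$ uniformly on $T$;*
2. *$P_J^2\big[e^{cdr^2};\ x,x'\in T,\ |r|>\tau\big]\le\nu^2$;*
3. *$\max_yP_J\{|r(\cdot,y)|>\bar\tau\}\le\nu$;*
4. *$P_J\{V>1+\zeta\}\le\zeta$.*

We call such $J$ *regular*. For regular $J$, the entropy of $P_J$ is $h+o(d)$, and a fresh sample is nearly orthogonal to every training example. Appendix A proves the proposition and (3.1).

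## 4 Copying Below the Threshold

### 4.1 Accuracy forces similarity

Define the *excess similarity* of the output to the training set by
$$
D=\sum_{j=1}^n\big(\kappa_Y(X_j)-P_J[\kappa_Y]\big).
$$
We restrict attention to the set of typical outputs
$$
\Gamma=\Big\{y\in T:\ V(y)\le1+\zeta,\ \ P_J\big[e^{cd\,r(x,y)^2};\ x\in T,\ |r(x,y)|>\tau\big]\le\nu\Big\}.
$$
For regular $J$, Markov's inequality gives $P_J(\Gamma)\ge1-2\nu-\zeta$. Every generator therefore satisfies
$$
\Pr\{Y\in\Gamma\}\ge1-\alpha-o(1).\tag{4.1}
$$

**Lemma 1 (Excess similarity).** *Let $k\ge3$, $\beta^2<\gamma_k$ and $n=o(p)$. For every generator and every fixed $\eta>0$,*
$$
\Pr\{Y\in\Gamma,\ D<1-\eta\}=o(1).
$$

See Appendix B.1 for the proof.

An accurate output thus needs as much excess similarity as one exact copy would provide.

The lemma also shows that learning $P_J$ requires $\Omega(p)$ examples. Given an estimate $\widehat P$, draw $Y\sim\widehat P$ and couple it optimally with a fresh sample from $P_J$. The fresh sample lies in $\Gamma$ with probability $1-o(1)$. On that event its excess similarity has mean zero and variance at most $2n/p$. If $n=o(p)$, the two samples therefore agree with probability $o(1)$, so $\mathbb E\,\mathrm{TV}(\widehat P,P_J)\to1$.

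### 4.2 Where can the similarity come from?

**Theorem 1 (Forced copying).** *Let $k\ge3$ and $\beta^2<\gamma_k$, and fix $\theta\in(0,1)$ and $\eta>0$. If $n\le\theta n^\star$, then every generator satisfies*
$$
\Pr\big\{\rho^{\,k-2}\ge1-\sqrt\theta-\eta\big\}\ge1-\alpha-o(1).
$$

Appendix B.2 contains the proof.

The threshold has a counting interpretation. For a fixed typical string, the small overlaps add up to one unit of excess similarity with probability roughly $e^{-p/(2n)}$. There are about $e^h$ typical strings. When $2nh<p$, none of them reaches the required amount in this way, and the deficit must come from large overlaps.

The guaranteed overlap approaches one as $\theta\to0$. For every fixed $\theta<1$, it also approaches one as $k\to\infty$.

### 4.3 Ising models

Pairwise interactions need a different argument. For a centered Gaussian with unknown covariance, $n^{-1/2}\sum_jX_j$ is an exact sample that spreads its similarity evenly over the training set. The next result shows that binary data allow no such construction.

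**Theorem 2 (Forced copying for Ising models).** *Let $k=2$ and $\beta\le1/6$. For every $\eta>0$ there is $c_\eta>0$ such that, if $n\le c_\eta d$, every generator satisfies*
$$
\Pr\{\rho\ge1-\eta\}\ge1-\alpha-o(1).
$$

We prove this in Appendix B.3. Accuracy forces $Y$ to lie almost in the linear span of the examples. The only binary strings near that span are close to the examples or their negatives.

### 4.4 Consequences for privacy

**Corollary 1 (Private sampling).** *Under the hypotheses of Theorem 1, or of Theorem 2 with $\eta=1/2$, every $(\varepsilon,\delta)$-differentially private generator with $\varepsilon=O(1)$ and $\delta=o(1/n)$ has $\alpha\to1$.*

The argument is in Appendix B.4. Private sampling from these models needs $\Omega(p^{1-1/k})$ examples. For $k\ge3$, this is polynomially larger than the square-root rate known for Gaussians and bounded-bias product distributions.

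## 5 Private Generation Above the Threshold

We next show that the count in Section 4.2 is essentially the only obstruction.

### 5.1 Estimating the energy

The generator cannot evaluate $L(y)$. However, the average similarity of $y$ to the data is a nearly unbiased estimate of $L(y)/p$, simultaneously for all $y$.

**Proposition 2 (Uniform moment estimates).** *Let $k\ge9$ and $\beta^2<\gamma_k$. In probability over $J$,*
$$
\max_y\big|pP_J[\kappa_y]-L(y)\big|\to0,\qquad
d\,\max_{y,y'}\big|pP_J[\kappa_y\kappa_{y'}]-\kappa(y,y')\big|\to0.
$$

Appendix C.1 gives the proof. Near $n^\star$, the resulting estimate of $L(y)$ has variance of order $d$, so it is too noisy to approximate individual probabilities.

### 5.2 A product-form generator

Put $\lambda=p/n$ and $g(x,y)=\kappa(x,y)\mathbf 1\{|r(x,y)|\le\bar\tau\}$. Define
$$
W(y)=\prod_{j=1}^n\big(1+\lambda g(X_j,y)\big),\qquad
G(y\mid X_1,\dots,X_n)=\frac{W(y)}{\sum_zW(z)}.\tag{5.1}
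$$
The cutoff removes the reward for being close to a training example. The product makes $W(y)$ nearly unbiased for $e^{L(y)}$, as in the Poisson estimator (Beskos et al., 2006). Sampling from these weights is an instance of the exponential mechanism (McSherry and Talwar, 2007).

**Theorem 3 (Private generation).** *Let $k\ge9$ and $\beta^2<\gamma_k$, fix $\eta>0$, and suppose that*
$$
n\ge(1+\eta)\frac{p}{(\gamma_k-\beta^2)d}.
$$
*For large $d$, the generator (5.1) is well defined and $(\varepsilon,0)$-differentially private with $\varepsilon=O(d^{1-k/4}\log^kd)$. It satisfies $\alpha\to0$ and $\Pr\{\rho\le\bar\tau\}\to1$.*

The proof appears in Appendix C.2. As in soft covering (Wyner, 1975), the individual weights fluctuate widely while their sum concentrates. Normalization therefore preserves their mean.

### 5.3 Sample complexity

By (3.1), the thresholds in Theorems 1 and 3 have ratio
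$$
\frac{2\log2-\beta^2}{\gamma_k-\beta^2}=1+O(e^{-k/2}).
$$
Since also $a^{1/(k-2)}\to1$ for every $a>0$, the two theorems give the following.

**Corollary 2 (Sharp transition).** *Fix $0<\beta^2<2\log2$ and $\eta\in(0,1)$. For every sufficiently large fixed $k$:*

1. *if $n\le(1-\eta)n^\star$, every generator has $\rho\ge1-\eta$ with probability at least $1-\alpha-o(1)$;*
2. *if $n\ge(1+\eta)n^\star$, the generator (5.1) is $(o(1),0)$-differentially private, has $\alpha\to0$, and has $\rho\to0$ in probability.*

The need to copy thus ends when the total entropy $nh$ of the training set reaches half a nat per unknown parameter. Learning the distribution takes at least a factor of order $d$ more data.

## 6 Generation Without the Gaussian Prior

Section 5 relies on random interactions of order at least nine. We now drop both restrictions, at the price of a logarithmic factor and the privacy guarantee.

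Let $S=\sum_j\phi(X_j)$. The *resampling generator* draws a dataset uniformly among all datasets of size $n$ with the same value of $S$, and returns its first element. Resampling given a sufficient statistic is classical, and Axelrod et al. (2024) use it for sample amplification.

**Theorem 4 (Exact generation).** *For every $k$ and every $J\in\mathbb R^p$, the resampling generator has $Q_J=P_J$. Let $\mathcal R$ be any set of pairs of strings, and let $q=P_J^2(\mathcal R)<1/n$. Then*
$$
\Pr\{(X_j,Y)\in\mathcal R\text{ for some }j\mid J\}\le\frac{(p/n)\log(n+1)+\log2}{\log(1/(nq))}.
$$
*In particular, for the models of Theorems 1 and 2, $\rho\to0$ in probability whenever $n/(d^{k-1}\log d)\to\infty$.*

Appendix D contains the proof. Together with Theorems 1 and 2, this places the copying threshold at $d^{k-1}$, up to a logarithmic factor, for every $k\ge2$.

## 7 Discussion and Limitations

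In these models, copying at small sample sizes follows from accuracy alone. No architecture, regularizer or output filter can remove it without increasing the error. For high-order interactions, a slight increase in the sample size takes the best generator from near-verbatim copying to pure differential privacy.

Some gaps remain. For fixed $k\ge9$ our leading constants differ, and they meet only as $k\to\infty$. For $2\le k\le8$ the bounds differ by a logarithm, and we do not give a matching private generator. Theorem 3 is private on every dataset, but its accuracy holds for most Gaussian interactions rather than all of them. The guarantees concern a single output, and we do not show that either generator runs in polynomial time.

## A Proofs for Section 3

Let $U$ be the uniform distribution on $\{\pm1\}^d$. We write $\mathrm{neg}$ for a negligible quantity. By Markov's inequality, a nonnegative random variable with negligible mean lies below a negligible sequence with probability $1-o(1)$.

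Under $U^2$, each of the $d+1$ values of $r$ has probability at most $e^{-d\Lambda(|r|)}$, and $\Lambda(r)\ge r^2/2$. In particular, $U^2\{|r|>\tau\}=\mathrm{neg}$.

We also use hypercontractivity (O'Donnell, 2014). A polynomial $f$ of degree $j$ in independent Gaussians or uniform signs satisfies $\|f\|_q\le(q-1)^{j/2}\|f\|_2$ for $q\ge2$.

### A.1 The similarity kernel and the constant $\gamma_k$

**Lemma 2.** *We have*
$$
|\kappa-r^k|\le k^2/d,\qquad|\kappa|\le k^k(|r|+d^{-1/2})^k.
$$
*Moreover, $U[\kappa_y]=0$, $pU[\kappa_y\kappa_{y'}]=\kappa(y,y')$, and $U^2[|\kappa|^j]=O(p^{-j/2})$ for every fixed $j$.*

*Proof.* The quantities $\kappa$ and $r^k$ are the mean products of $k$ of the signs $x_iy_i$, sampled without and with replacement respectively. The two samples can be coupled to agree except with probability $k^2/(2d)$. This gives the first bound.

Next, $p\kappa$ is the coefficient of $z^k$ in
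$$
\prod_i(1+zx_iy_i)=(1-z^2)^{d(1-|r|)/2}(1\pm z)^{d|r|}.
$$
Hence $p|\kappa|\le\sum_{i\le k/2}d^i(d|r|)^{k-2i}\le(d|r|+\sqrt d)^k$. The second bound follows from $p\ge(d/k)^k$. It implies the moment bound, because $\sqrt d\,r$ is sub-Gaussian under $U^2$.

The two identities follow from orthonormality of the coordinates of $\phi$ under $U$. ∎

The bounds $1/2\le\gamma_k\le2\log2$ follow from $\Lambda(r)\ge r^2/2$ and $\Lambda(1)=\log2$.

To prove (3.1), first take $r\le0.98$. Then $\Lambda(r)r^{-k}\ge0.98^{2-k}/2\ge2\log2$ for $k\ge53$. Otherwise write $r=1-2q$ with $q<0.01$, and let $H_2$ be the binary entropy. Then $\Lambda(r)=\log2-H_2(q)\ge1/2$ and $1+r^{-k}\ge2+2kq$. Therefore
$$
\Lambda(r)(1+r^{-k})\ge2\log2-2\big(H_2(q)-kq/2\big)\ge2\log2-2\log(1+e^{-k/2}),
$$
which gives (3.1).

### A.2 Truncated second moments

For $v\ge0$ and $\kappa_+=\max(\kappa,0)$, define
$$
B_v=\exp\min\Big\{v\kappa_+,\ \frac{v\kappa_+}{1+\kappa_+}+d^{2/3}\Big\}.
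$$

**Lemma 3.** *Let $k\ge3$ and fix $\eta>0$. There is $c>0$ such that, whenever $v+v'\le(1-\eta)\gamma_kd$,*
$$
U^2\big[B_vB_{v'}e^{cdr^2};\ |r|>\tau\big]=\mathrm{neg}.
$$

*Proof.* By Lemma 2, there is a constant $t>0$ such that $(v+v')|\kappa|\le dr^2/8$ on $\tau<|r|\le t$. If $c\le1/8$, this range contributes at most $(d+1)e^{-d\tau^2/4}$.

For $|r|>t$, Lemma 2 and the definition of $\gamma_k$ give
$$
\frac{(v+v')\kappa_+}{1+\kappa_+}\le\frac{v+v'}{1+|r|^{-k}}+O(1)\le(1-\eta)d\Lambda(|r|)+O(1).
$$
This range contributes at most $(d+1)\exp(-\eta d\Lambda(t)+cd+O(d^{2/3}))$. It suffices to take $c<\eta\Lambda(t)$. ∎

Define
$$
w=e^{L-b/2},\qquad\bar w=w\mathbf 1_T,\qquad Z=U[w],\qquad\bar Z=U[\bar w],
$$
so that $P_J=wU/Z$. A prime denotes evaluation at the second string of a pair.

**Lemma 4.** *Let $k\ge3$ and $\beta^2<\gamma_k$. Then $\mathbb E(Z-\bar Z)=\mathrm{neg}$ and $\mathbb E\,\bar w\bar w'\le B_b$. For every deterministic $F(x,x')$ bounded by a fixed power of $d$,*
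$$
\mathbb E\,U^2[\bar w\bar w'F]=U^2\big[e^{b\kappa}F;\ |r|\le\tau\big]+\mathrm{neg}.\tag{A.1}
$$
*Finally, $Z-1=O_P(d/\sqrt p)$.*

*Proof.* Tilting the law of $J$ by $w(x)$ makes $L(x)$ an $N(b,b)$ variable. Thus $\mathbb E(w-\bar w)\le2e^{-d^{1/3}/(2\beta^2)}=\mathrm{neg}$.

We always have $\mathbb E\,\bar w\bar w'\le\mathbb E\,ww'=e^{b\kappa}$. For $\kappa\ge0$, put $z=\kappa/(1+\kappa)\le1/2$. Since $\log w\le b/2+d^{2/3}$ on $T$,
$$
\mathbb E\,\bar w\bar w'\le e^{zb+d^{2/3}}\,\mathbb E(ww')^{1-z}.\tag{A.2}
$$
The last expectation equals $\exp\big(b[(1-z)^2\kappa-z(1-z)]\big)=1$. This proves the bound by $B_b$.

By Lemma 3, pairs with $|r|>\tau$ contribute negligibly to the left side of (A.1). If $|r|\le\tau$, then $b|\kappa|=o(1)$. After tilting by $ww'$, both $L$ and $L'$ have law $N(b+b\kappa,b)$. Hence $\mathbb E\,\bar w\bar w'=e^{b\kappa}+\mathrm{neg}$ on these pairs, which proves (A.1).

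Taking $F=1$ and using $U^2[\kappa]=0$ gives $\mathbb E(\bar Z-1)^2=O(b^2/p)$. The last claim follows. ∎

### A.3 Proof of Proposition 1

Lemma 4 gives $Z\to1$ in probability. Item 1 follows from $P_J(T^c)=(Z-\bar Z)/Z$ and $P_J(x)=2^{-d}e^{L(x)-b/2}/Z$. Item 2 follows from $\mathbb E\,\bar w\bar w'\le B_b$ and Lemma 3 with $v=b$ and $v'=0$. Together they imply
$$
P_J^2\{|r|>\tau\}\le3\nu.\tag{A.3}
$$

For item 3, let $q$ be the $P_J$-mass of $\{x:r(x,y)>\bar\tau\}$. Draw $X,X'$ independently from $P_J$ conditioned on this set. By Cauchy–Schwarz,
$$
\mathbb E\,r(X,X')=\|\mathbb EX\|^2/d\ge\big(\mathbb E\,r(X,y)\big)^2\ge\bar\tau^2\ge2\tau.
$$
So $r(X,X')>\tau$ with probability at least $\tau$, and (A.3) gives $q^2\tau\le3\nu$. Apply the same argument to $-y$ and enlarge $\nu$.

For item 4, let $\Sigma=P_J[\phi\phi^\top]$. This matrix is invertible and has trace $p$, and $V(y)=\phi(y)^\top\Sigma\phi(y)/p$. Cauchy–Schwarz gives $1/V(y)\le\phi(y)^\top\Sigma^{-1}\phi(y)/p$. Averaging over $y$ yields $P_J[1/V]\le1$.

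Every distribution $P$ satisfies $pP^2[\kappa^2]=\operatorname{tr}\big(P[\phi\phi^\top]^2\big)/p\ge1$. Hence
$$
N=U^2\big[\bar w\bar w'(p\kappa^2-1)\big]\ge0.
$$
By (A.1) and Lemma 2, $\mathbb EN=O(d/\sqrt p)=o(1)$. It follows that
$$
P_J[V]-1=\frac{N+O\big(p(Z^2-\bar Z^2)\big)}{Z^2}\to0
$$
in probability. Therefore $P_J[V+1/V-2]\to0$ in probability. The integrand equals $(V-1)^2/V$, so item 4 follows from Markov's inequality. ∎

## B Technical Results for Forced Copying

### B.1 A shift identity and proof of Lemma 1

**Lemma 5.** *For every $k\ge2$, every generator and every $a>0$,*
$$
\mathbb E\exp\Big(\frac{aL(Y)}b-\frac{a^2}{2b}-a\sum_j\kappa_Y(X_j)-n\log P_J\big[e^{-a\kappa_Y}\big]\Big)=1.
$$

*Proof.* Let $\pi$ be the density of $J$. Fix a dataset and an output $y$, and put $J'=J-a\phi(y)/p$. Then
$$
\frac{\pi(J')}{\pi(J)}=\exp\Big(\frac{aL(y)}b-\frac{a^2}{2b}\Big),\qquad
\frac{P_{J'}(x)}{P_J(x)}=\frac{e^{-a\kappa_y(x)}}{P_J[e^{-a\kappa_y}]}.
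$$
The expectation in the lemma therefore equals
$$
\sum_{x_1,\dots,x_n,y}G(y\mid x_1,\dots,x_n)\int\pi(J')\prod_jP_{J'}(x_j)\,dJ.
$$
By translation invariance, each integral is the marginal probability of the dataset. The sum is one. ∎

To prove Lemma 1, fix $a>0$. If $Y\in\Gamma$, then $L(Y)/b=1+o(1)$ and
$$
n\log P_J[e^{-a\kappa_Y}]\le-anP_J[\kappa_Y]+a^2e^a\frac{nV(Y)}{2p}=-anP_J[\kappa_Y]+o(1).
$$
On this event the exponent in Lemma 5 is at least $a(1-D)-o(1)$. Markov's inequality gives
$$
\Pr\{Y\in\Gamma,\ D<1-\eta\}\le e^{-a\eta+o(1)}.
$$
Since $a$ is arbitrary, the lemma follows. ∎

### B.2 Proof of Theorem 1

Fix a regular $J$ and set $\mu=2h/\sqrt\theta=\Theta(d)$. Since $k\ge3$, Lemma 2 provides a constant $t>0$ such that $\mu|\kappa|\le cdr^2$ whenever $\tau<|r|\le t$.

*Small overlaps.* Fix $y\in\Gamma$ and let
$$
\xi_y(x)=\kappa_y(x)\mathbf 1\{x\in T,\ |r(x,y)|\le t\}.
$$
Regularity and the definition of $\Gamma$ give $|P_J[\xi_y]-P_J[\kappa_y]|\le2\nu$.

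On $|r|\le\tau$ we have $\mu|\xi_y|=o(1)$. The range $|r|>\tau$ contributes at most $\nu$ to $P_J[\xi_y^2e^{\mu|\xi_y|}]$. Using $e^z\le1+z+z^2e^{|z|}/2$ and $V(y)\le1+\zeta$, we obtain
$$
\log P_J[e^{\mu\xi_y}]\le\mu P_J[\kappa_y]+(1+o(1))\frac{\mu^2}{2p},
$$
uniformly on $\Gamma$.

Now $n\mu^2/(2p)\le h$ and $\mu\sqrt\theta=2h$. The Chernoff bound gives
$$
\Pr\Big\{\sum_j\big(\xi_y(X_j)-P_J[\kappa_y]\big)\ge\sqrt\theta+\frac\eta3\ \Big|\ J\Big\}\le e^{-h-\mu\eta/3+o(d)}.
$$
By item 1 of Proposition 1, $|\Gamma|\le|T|\le e^{h+o(d)}$. With probability $1-o(1)$, the sum is therefore below $\sqrt\theta+\eta/3$ for all $y\in\Gamma$ at once.

*Large overlaps.* By item 1 and (A.3), with probability $1-o(1)$ all examples lie in $T$ and have pairwise overlaps at most $\tau$ in absolute value. The Gram matrix of any $m$ of the vectors $X_j/\sqrt d$ then has norm at most $1+m\tau$. For those $m$ indices and every $y$,
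$$
\sum_jr(X_j,y)^2\le1+m\tau.
$$
Taking $m=\lceil2/t^2\rceil$ shows that fewer than $m$ examples have $|r(X_j,y)|>t$. Applying the inequality to exactly these examples, and using Lemma 2, gives
$$
\sum_{j:\,|r(X_j,Y)|>t}\kappa_Y(X_j)\le\sum_{j:\,|r(X_j,Y)|>t}|r(X_j,Y)|^k+o(1)\le\rho^{k-2}+o(1).
$$

*Conclusion.* Outside an event of probability $o(1)$, the condition $Y\in\Gamma$ implies
$$
1-\eta/3\le D\le\sqrt\theta+\eta/3+\rho^{k-2}+o(1),
$$
where the first inequality is Lemma 1. The theorem follows from (4.1). ∎

### B.3 Proof of Theorem 2

Fix a small constant $u>0$.

*Concentration.* Regard $J$ as a symmetric matrix with zero diagonal, so that $L(x)=x^\top Jx/2$. Its off-diagonal entries have variance $2\beta^2/(d-1)$. By the standard limit for the extreme eigenvalues of a Wigner matrix, $\lambda_{\max}(J)-\lambda_{\min}(J)\to4\sqrt2\beta<0.95$ in probability.

Bauerschmidt and Bodineau (2019) prove a dimension-free log-Sobolev inequality whenever this difference is bounded away from one from below. In particular, if it is at most $0.95$, there is an absolute constant $C_0\ge1$ with
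$$
\operatorname{Ent}_{P_J}(F^2)\le C_0\sum_iP_J\big[(F(x)-F(x^{\oplus i}))^2\big]
$$
for all $F$, where $x^{\oplus i}$ flips bit $i$. The inequality tensorizes to $n$ examples.

Suppose that flipping bit $i$ of the dataset changes a function $f$ by at most $c_i\le2/d$, and that $\sum_ic_i^2\le4/d$. For $0<s\le d$, taking $F=e^{sf/2}$ gives $\operatorname{Ent}(e^{sf})\le(4C_0s^2/d)\,\mathbb Ee^{sf}$. Herbst's argument then yields, conditionally on $J$,
$$
\Pr\{f\ge\mathbb Ef+t\}\le e^{-t^2d/(16C_0)}\qquad(0<t\le1).\tag{B.1}
$$

For a unit vector $v\in\mathbb R^n$, this applies to $f_v=\|\sum_jv_jX_j\|_1/d$. Every one-bit marginal of $P_J$ is uniform. Hence $\mathbb Ef_v=\mathbb E|R_v|$, where $R_v=\sum_jv_j\sigma_j$ and the $\sigma_j$ are independent uniform signs.

Take a $u$-net of the unit sphere of size at most $(3/u)^n$. If $n/d$ is at most a small constant depending on $u$, then with probability $1-o(1)$ we have $f_v\le\mathbb E|R_v|+u$ on the net. The map $v\mapsto f_v$ is a seminorm, so its maximum on the sphere is then at most $(1+u)/(1-u)\le3$. Since $v\mapsto\mathbb E|R_v|$ is $1$-Lipschitz,
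$$
f_v\le\mathbb E|R_v|+5u\qquad\text{for all unit }v.\tag{B.2}
$$

*Energy of the output.* Here $\kappa=(dr^2-1)/(d-1)\le r^2$. Hence $\mathbb EZ=1$ and $\mathbb EZ^2\le U^2[e^{br^2}]\le(1-2\beta^2)^{-1/2}$. By Paley–Zygmund, $Z\ge1/2$ with probability bounded away from zero. The Gaussian Poincaré inequality gives $\operatorname{Var}(\log Z)\le b$. Together these show that $\log Z\ge-d^{2/3}$ with probability $1-o(1)$.

Also $\mathbb E\,U[w;\,L\le(1-u)b]\le e^{-u^2b/2}$, so $P_J\{L\le(1-u)b\}\to0$ in probability. It follows that $L(Y)\ge(1-u)b$ with probability at least $1-\alpha-o(1)$.

Write $r_j=r(X_j,Y)$ and $s^2=\sum_jr_j^2$. Since $\kappa\ge-1/(d-1)$, Lemma 5 implies
$$
\mathbb E\exp\Big(a\Big[\frac{L(Y)}b-\frac d{d-1}s^2\Big]-\frac{a^2}{2b}\Big)\le1.
$$
Take $a=\sqrt b$ and apply Markov's inequality. We conclude that $s^2\ge1-3u$ with probability at least $1-\alpha-o(1)$.

*Rigidity.* On this event put $v_j=r_j/s$. Because $Y$ has entries $\pm1$,
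$$
1-3u\le s=\frac1d\Big\langle\sum_jv_jX_j,\,Y\Big\rangle\le f_v.
$$
By (B.2), $1-\mathbb E|R_v|\le8u$, where the expectation is over the signs only.

Let $F=R_v^2-1$. Hypercontractivity gives $\|F\|_4\le3\|F\|_2$, so Hölder's inequality gives $\|F\|_2\le9\|F\|_1$. Moreover,
$$
\|F\|_2^2=2\Big(1-\sum_jv_j^4\Big)\ge2\big(1-\max_jv_j^2\big),
$$
$$
\|F\|_1^2\le\mathbb E(|R_v|-1)^2\,\mathbb E(|R_v|+1)^2\le8(1-\mathbb E|R_v|).
$$
Thus $\max_jv_j^2\ge1-2592u$, and $\rho^2=s^2\max_jv_j^2\ge1-2595u$. Choose $u=\eta/2595$. ∎

### B.4 Proof of Corollary 1

With probability $1-o(1)$ over $J$, the quantity $\max_yP_J\{|r(\cdot,y)|>\bar\tau\}$ is negligible. For $k\ge3$ this is item 3 of Proposition 1. For $k=2$ it follows from (B.1) with $f=\pm r(X_1,y)$.

Fix such a $J$. If $X_j$ is replaced in the dataset by an independent copy, the output becomes independent of $X_j$. Differential privacy and a union bound give
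$$
\Pr\{\rho>\bar\tau\mid J\}\le n(e^\varepsilon\,\mathrm{neg}+\delta)=o(1).\tag{B.3}
$$
Theorem 1 with $\eta<1-\sqrt\theta$, or Theorem 2, bounds $\rho$ below by a positive constant with probability at least $1-\alpha-o(1)$. Hence $\alpha\to1$. ∎

## C Technical Results for Private Generation

### C.1 Proof of Proposition 2

Let $F_y=p\kappa_y$ and $F_{y,y'}=p\kappa_y\kappa_{y'}$. The first is homogeneous of degree $k$, with $U[F_y^2]=p$. The second has degree at most $2k$, with $U[F_{y,y'}^2]=O(1)$. Since $k\ge9$, we have $d^4/\sqrt p\to0$.

Let $w_j=b^{j/2}\mathrm{He}_j(L/\sqrt b)/j!$ be the terms of the Hermite expansion of $w$. Then $w_0=1$, $w_1=L$, and
$$
\mathbb E\,w_jw_l'=\mathbf 1\{j=l\}\frac{(b\kappa)^j}{j!}.
$$
Write $\bar w=w_0+w_1+w_2+w_3+R$.

*Main terms.* We have $U[w_0F_y]=0$, $U[w_1F_y]=L(y)$ and $U[w_0F_{y,y'}]=\kappa(y,y')$.

*Other low-order terms.* Each $U[w_jF]$ is a polynomial of degree $j$ in $J$, with second moment $(b^j/j!)\,U^2[FF'\kappa^j]$. Apply hypercontractivity with $q=d$. The maximum absolute value of at most $4^d$ such polynomials then has $L^2$ norm at most $4d^{j/2}$ times the largest individual $L^2$ norm.

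For $F_{y,y'}$, the inequality $|FF'|\le(F^2+F'^2)/2$ and Lemma 2 give $U^2[FF'\kappa^j]=O(p^{-j/2})$. Therefore
$$
\max_{y,y'}U[w_jF_{y,y'}]^2=O_P\big((d^2/\sqrt p)^j\big)=o_P(d^{-2})\qquad(j=1,2,3).
$$

For $F_y$, average over $x$ while holding the coordinatewise product of $x$ and $x'$ fixed. Orthonormality gives
$$
U^2[F_yF_y'\kappa^j]=pU^2[\kappa^{j+1}]=O(p^{(1-j)/2}).
$$
Therefore
$$
\max_yU[w_jF_y]^2=O_P\big(d^{2j}p^{(1-j)/2}\big)=o_P(1)\qquad(j=2,3).
$$

*Remainder.* Under the tilt by $w(x)$, the event $x\notin T$ has negligible probability, while $w_j(x')$ has polynomially bounded second moment. Cauchy–Schwarz gives $\mathbb E\,\bar ww_j'=(b\kappa)^j/j!+\mathrm{neg}$, uniformly in the pair. Hence
$$
\mathbb E\,RR'=\mathbb E\,\bar w\bar w'-\sum_{j\le3}\frac{(b\kappa)^j}{j!}+\mathrm{neg}.
$$

For $\ell\le2k$, let $K_\ell(x,x')=\sum_{|A|=\ell}\prod_{i\in A}x_ix_i'$, so that $U^2[K_\ell^2]\le d^\ell$. The degree-$\ell$ Fourier part of $R$ has squared norm $U^2[RR'K_\ell]$. By (A.1), Cauchy–Schwarz and Lemma 2, its expectation is
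$$
U^2\Big[K_\ell\Big(e^{b\kappa}-\sum_{j\le3}\frac{(b\kappa)^j}{j!}\Big);\ |r|\le\tau\Big]+\mathrm{neg}=O\big(d^{\ell/2+4}/p^2\big).
$$
Another application of Cauchy–Schwarz gives
$$
\max_yU[RF_y]^2=O_P(d^4/\sqrt p)=o_P(1),\qquad
\max_{y,y'}U[RF_{y,y'}]^2=O_P(d^4/p)=o_P(d^{-2}).
$$

*Normalization.* Replacing $\bar w$ by $w$ changes each average by at most $p(Z-\bar Z)$, which has negligible mean. A Gaussian union bound gives $\max_y|L(y)|\le2\beta d$ with probability $1-o(1)$. Dividing by $Z=1+O_P(d/\sqrt p)$ thus changes the averages of $F_y$ by $O_P(d^2/\sqrt p)$ and those of $F_{y,y'}$ by $O_P(d/\sqrt p)$. Both errors are small enough. ∎

### C.2 Proof of Theorem 3

The hypothesis on $n$ gives $\lambda=O(d)$ and $b+\lambda\le(1-\eta')\gamma_kd$ for some fixed $\eta'>0$.

*Privacy.* By Lemma 2,
$$
\iota:=\lambda\max|g|=O(d^{1-k/4}\log^kd)=o(1/d).
$$
All weights are therefore positive for large $d$. Changing one example changes every weight, and their sum, by a factor of at most $(1+\iota)/(1-\iota)$. This gives $\varepsilon=2\log\frac{1+\iota}{1-\iota}=O(\iota)$. The bound on $\rho$ is (B.3).

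*Moments of the weights.* We work on an event of probability $1-o(1)$ on which $J$ is regular, $\max|L|\le2\beta d$, and the errors in Proposition 2 lie below a deterministic sequence tending to zero. By item 3 of Proposition 1, those estimates remain valid with $g(\cdot,y)$ in place of $\kappa_y$. Write $\mathbb E_X$ for expectation over the examples given $J$.

Let $s,s'\in[0,2]$, $g=g(\cdot,y)$ and $g'=g(\cdot,y')$. Taylor's theorem gives
$$
\begin{aligned}
(1+\lambda g)^s(1+\lambda g')^{s'}-1={}&\lambda(sg+s'g')+\lambda^2\Big[\tfrac{s(s-1)}2g^2+\tfrac{s'(s'-1)}2g'^2+ss'gg'\Big]\\
&+O\big(\iota\lambda^2(g^2+g'^2)\big).
\end{aligned}
$$
Average under $P_J$ and multiply by $n$, using $n\lambda=p$. The remainder contributes $O(\iota\lambda)=o(1)$, and the whole expression is $O(d)$. Passing to $n$ times the logarithm of the mean therefore costs $O(d^2/n)=o(1)$.

With $\widehat W(y)=W(y)e^{-L(y)}$, Proposition 2 now gives
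$$
\log\mathbb E_X\,\widehat W(y)^s\widehat W(y')^{s'}=\lambda\Big[\tfrac{s(s-1)}2+\tfrac{s'(s'-1)}2+ss'\kappa(y,y')\Big]+o(1),\tag{C.1}
$$
uniformly in $y,y',s,s'$. In particular, $\mathbb E_X\widehat W(y)=1+o(1)$.

*Reduction to the normalizer.* Let $M=P_J[\widehat W]$. The generator outputs $y$ with probability $P_J(y)\widehat W(y)/M$. Consequently,
$$
2\,\mathrm{TV}(Q_J,P_J)\le\sum_yP_J(y)\,\mathbb E_X\Big|\frac{\widehat W(y)}M-\widehat W(y)\Big|+o(1)=\mathbb E_X|M-1|+o(1).\tag{C.2}
$$

*Concentration of the normalizer.* Define
$$
\overline W=\widehat W\,\mathbf 1\{\log\widehat W\le\lambda/2+d^{2/3}\},\qquad\overline M=P_J[\overline W;\,T]\le M.
$$
With $z=d^{-1/2}$, equation (C.1) gives
$$
\mathbb E_X(\widehat W-\overline W)\le e^{-z(\lambda/2+d^{2/3})}\,\mathbb E_X\widehat W^{1+z}=e^{\lambda z^2/2-zd^{2/3}+o(1)}=o(1).
$$
Hence $\mathbb E_X\overline M\to1$ and $\mathbb E_X(M-\overline M)\to0$.

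Up to the $o(1)$ term, the moments in (C.1) are those of $w$ with $b$ replaced by $\lambda$. The calculation in (A.2) therefore gives $\mathbb E_X\overline W\,\overline W'\le(1+o(1))B_\lambda$. Since $B_\lambda=1+o(1)$ on $|r|\le\tau$,
$$
\mathbb E_X\overline M^2\le1+o(1)+\frac{1+o(1)}{Z^2}\,U^2\big[\bar w\bar w'B_\lambda;\ |r|>\tau\big].
$$
By Lemma 4, the mean over $J$ of the last average is at most $U^2[B_bB_\lambda;\,|r|>\tau]$. This is negligible by Lemma 3.

Thus the conditional variance of $\overline M$ tends to zero in probability over $J$, and so does $\mathbb E_X|M-1|$. Equation (C.2) and bounded convergence give $\alpha\to0$. ∎

## D Technical Results for Exact Generation

*Proof of Theorem 4.* Fix $J$. The probability of a dataset depends only on $S$, so the dataset is uniform given $S$. Hence $(Y,S)$ has the law of $(X_1,S)$, and $Q_J=P_J$.

The output is independent of the examples given $S$. The examples are independent and enter $S$ symmetrically, and $S$ takes at most $(n+1)^p$ values. Writing $I$ for mutual information, we get
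$$
I(Y;X_1,\dots,X_n)=I(Y;S)=I(X_1;S)\le\frac1nI(X_1,\dots,X_n;S)\le\frac pn\log(n+1).
$$

Let $E$ be the event that $(X_j,Y)\in\mathcal R$ for some $j$. If $Y$ were independent of the examples, $E$ would have probability at most $nq$. Data processing applied to the indicator of $E$ gives
$$
\Pr(E)\log\frac1{nq}-\log2\le I(Y;X_1,\dots,X_n).
$$
This proves the stated bound.

For the last claim, fix $t>0$. If $k=2$, take $\mathcal R=\{|r|\ge t\}$ and use (B.1). If $k\ge3$, take $\mathcal R=\{x,x'\in T,\ |r|\ge t\}$ and use item 2 of Proposition 1. In the latter case, $Y$ and all examples lie in $T$ with probability $1-o(1)$.

In both cases $q\le e^{-\Omega(d)}$ with probability $1-o(1)$ over $J$. Since $n\le p$,
$$
\Pr\{\rho\ge t\}\le O\Big(\frac{d^{k-1}\log d}{n}\Big)+o(1)\to0.\qquad∎
$$
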